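\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{How Much of the Marginal Does a PAC-Learner Need?\\ A Short Proof of the Sandwich Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data may follow any marginal distribution, every PAC-learnable class also lets us estimate all distances between its hypotheses from unlabeled data. Hopkins, Kane, Lovett, and Mahajan showed what survives when the marginal comes from a known family: PAC learning lies strictly between two relaxations of this task, called intermediate and weak density estimation. Most of their proof goes into strictness, for which they build and analyze two different counterexamples.

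We give a short, self-contained proof in which both counterexamples are the uniform distribution on a cube with one hidden coordinate restricted.
\begin{enumerate}
\item If the coordinate is restricted to \emph{one} value, the class is learnable but has no intermediate estimator, since an estimator would pack too many large disjoint sets into the sample space.
\item If it is restricted to \emph{two} values, the class has a weak estimator with zero error but is not learnable, since overwriting a random letter of a random word is hard to detect.
\end{enumerate}
Neither lower bound uses a posterior computation or a concentration inequality, and both examples have better parameters than the originals.
\end{abstract}

\section{Introduction}

In PAC learning \citep{vc,valiant}, an adversary chooses a marginal distribution $D$ on a set $X$ and a target from a class $H$ of binary classifiers, and a learner tries to approximate the target from labeled samples. If $D$ is unrestricted, learnability is equivalent to uniform convergence \citep{behw}. For a learnable class, unlabeled data then reveals the distance
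\[
d_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]
\]
between all pairs of hypotheses at once. The \emph{distribution-family model} of \citet{bi} confines $D$ to a known family $\PP$, and this reasoning no longer applies. One is left to ask:
\begin{center}
\textit{How much of $d_D$ must be estimable for $(\PP,X,H)$ to be learnable?}
\end{center}

\citet{hklm} answered with two nearly identical conditions. Each asks for accurate distances only within a random set $G\subseteq H$ that is likely to contain any given hypothesis. An \emph{intermediate density estimator} (IDE) must output $G$. For a \emph{weak density estimator} (WDE), it is enough that $G$ exists. Under their standing assumption of uniformly bounded metric entropy, they proved the following.

\begin{theorem}[The PAC-Density Sandwich Theorem]\label{thm:main}
For classes $(\PP,X,H)$ of uniformly bounded metric entropy,
\[
\text{IDE}\ \Longrightarrow\ \text{PAC-learnable}\ \Longrightarrow\ \text{WDE},
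\]
and neither implication can be reversed.
\end{theorem}

The two implications are brief covering arguments, and the difficulty lies in the separations. To separate learning from IDE, Hopkins et al.\ use dictators on the noisy cube. They turn an IDE into a confident decoder, identify the optimal decoder by an exchange argument on the posterior, and show that it fails when the noise rate is balanced against the dimension. To separate WDE from learning, they build a second class on an infinite product space and compute the posterior under a prior tuned to the sample size.

In this work we prove both separations with one hypothesis class and none of these steps. The hypotheses are the tests ``$x_j=1$'' on cubes $[q]^N$, together with the constants. The marginal is uniform conditioned on $x_i\le r$ for an unknown coordinate $i$. Only $r$ changes between the two examples.

\begin{proposition}[One Value (Informal Theorem~\ref{thm:one})]
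For $r=1$, the class is PAC-learnable and has no IDE.
\end{proposition}

\begin{proposition}[Two Values (Informal Theorem~\ref{thm:two})]
For $r=2$, the class has a WDE with zero error and is not PAC-learnable.
\end{proposition}

Each lower bound is a direct comparison with the uniform distribution. The results are also stronger. The sample complexity of the first example drops from $\tilde O(1/\eps^2)$ to $\tilde O(1/\eps)$. The metric entropy of the second drops from exponential to quasi-polynomial in $1/\eps$, and our argument for it covers improper learners at no extra cost. We prove the two implications as well, so the only outside tools are the Chernoff and Hoeffding bounds.

\section{Background and Related Work}

\subsection{PAC Learning and Metric Entropy}

We write $[n]=\{1,\dots,n\}$ and take logarithms in base $2$. The parameters $\eps,\delta$ range over $(0,1/2)$, except that we also allow $\eps=0$ for estimators. Algorithms are defined on all inputs and may be randomized. Their coins count as an independent component of the sample, which we omit from the notation. As usual, the events in the two general implications are assumed measurable. In our counterexamples, $X$, $H$, and $\PP$ are countable.

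\begin{definition}[PAC Learning]
An $(\eps,\delta)$-\emph{learner} for $(\PP,X,H)$ on $n$ samples is an algorithm $A$ such that
\[
\Pr_{T\sim D^n}\big[d_D(A(T,h(T)),h)>\eps\big]\le\delta\qquad\text{for all }D\in\PP,\ h\in H.
\]
It may output any classifier, and is \emph{proper} if its output always lies in $H$. The class is \emph{PAC-learnable} if for all $\eps,\delta$ it has such a learner on some number $n_{\mathrm{PAC}}(\eps,\delta)$ of samples.
\end{definition}

\begin{definition}[Metric Entropy]
A set $C\subseteq H$ is an $\eps$-\emph{cover} under $D$ if each $h\in H$ is within $d_D$-distance $\eps$ of a member of $C$. The class has \emph{metric entropy} $m(\eps)$ if each $D\in\PP$ admits an $\eps$-cover of size at most $m(\eps)$. The metric entropy is \emph{uniformly bounded} if $m(\eps)$ is finite for every $\eps>0$.
\end{definition}

We use two textbook properties of finite sets of classifiers.

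\begin{fact}\label{fact:finite}
Fix $D$, $h$, and a finite set $C$ of classifiers. Each of the following holds with probability greater than $1-\delta$.
\begin{enumerate}
\item If some $c\in C$ has $d_D(c,h)\le 3\eps/4$, then on $O(\log(|C|/\delta)/\eps)$ samples labeled by $h$, any member of $C$ making the fewest mistakes is within $\eps$ of $h$.
\item On $O(\log(|C|/\delta)/\eps^2)$ unlabeled samples, all empirical distances between members of $C$ are within $\eps$ of their true values.
\end{enumerate}
\end{fact}

\noindent Both are union bounds. On $n$ samples, Chernoff's bound shows that the empirical error of $c$, or of a fixed classifier with error above $\eps$, lands on the wrong side of $7\eps/8$ with probability at most $e^{-\eps n/144}$. Hoeffding's bound shows that a fixed empirical distance is off by more than $\eps$ with probability at most $2e^{-2\eps^2n}$.

\subsection{Density Estimation}

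Call a function $\tilde d:H\times H\to\mathbb R_{\ge0}$ \emph{$\eps$-accurate for $D$ on $G$} if $|\tilde d(g,g')-d_D(g,g')|\le\eps$ for all $g,g'\in G$.

\begin{definition}[Weak and Intermediate Density Estimation \citep{hklm}]
An $(\eps,\delta)$-\emph{WDE} on $n$ samples is an algorithm $T\mapsto\tilde d_T$ for which there are sets $G_{T,D}\subseteq H$ such that, for every $D\in\PP$ and $T\sim D^n$:
\begin{enumerate}
\item with probability greater than $1-\delta$, the function $\tilde d_T$ is $\eps$-accurate for $D$ on $G_{T,D}$;
\item each fixed $h\in H$ belongs to $G_{T,D}$ with probability at least $1-\delta$.
\end{enumerate}
It is an $(\eps,\delta)$-\emph{IDE} if $G_{T,D}=G_T$ does not depend on $D$ and is part of the output. A class \emph{has} a WDE or an IDE if it has one for all $\eps,\delta>0$. The sample sizes are denoted $n_{\mathrm{WDE}}(\eps,\delta)$ and $n_{\mathrm{IDE}}(\eps,\delta)$.
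\end{definition}

\subsection{Further Related Work}

\noindent\textbf{Distribution Family Model.} \citet{bi} conjectured that uniformly bounded metric entropy characterizes learnability. \citet{dkrz} refuted this using coordinate functions under product measures, and our examples descend from theirs. \citet{lb} ruled out broad types of combinatorial characterization for the model. More recently, \citet{dp} studied when a supervised learner can compete with one that knows the marginal, and \citet{hms} studied uniform estimation for families of distributions on product spaces.

\medskip
\noindent\textbf{Hidden Coordinates.} Our family for $r=2$ is a finite-block version of the second counterexample of \citet{hklm}. We also borrow two ideas from their first counterexample: nearly constant hypotheses are easy to learn, and finite examples can be combined by disjoint union. The closest other work is that of \citet{gps}, who build on \citet{dss}. They hide one unbiased coordinate among many biased ones, and we follow them in choosing it uniformly and viewing the sample as a matrix. They handle improper learners by computing the Bayes predictor and applying Hoeffding's bound twice, whereas the argument of Hopkins et al.\ is written for proper learners. Lemma~\ref{lem:overwrite} replaces both calculations. To our knowledge, the only earlier proof that IDE is unnecessary is the original one, and the use of $r=1$ for this purpose is new.

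\medskip
\noindent\textbf{Packing and Planting.} Both of our lower bounds adapt familiar devices. Counting disjoint decoding sets is the usual volume argument of coding theory. That planting an object reweights each outcome by the number of copies it contains is standard for planted cliques; see, e.g., \citet{jp}.

\section{Results and Proof Overview}

Theorem~\ref{thm:main} is the conjunction of the four results in this section. They are proved in Sections~\ref{sec:pf-ide} and~\ref{sec:pf-wde}.

\subsection{PAC Learning vs.\ Intermediate Density Estimation}\label{sec:ide}

An IDE lets the learner thin $G_T$ down to a short list of candidates and then choose among them with labels.\footnote{\citet{hklm} state the bound with $m(\eps/4)$ in place of $m(\eps/8)$. The factor of two pays for taking the candidates from inside $G_T$, which their argument also needs. It has no effect on Theorem~\ref{thm:main}.}

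\begin{proposition}\label{prop:suff}
A class with metric entropy $m(\eps)$ and an IDE is PAC-learnable, with
\[
n_{\mathrm{PAC}}(\eps,\delta)\le n_{\mathrm{IDE}}(\eps/4,\delta/4)+O\!\left(\frac{\log m(\eps/8)+\log(1/\delta)}{\eps}\right).
\]
\end{proposition}

Here is the construction behind both separations. For each $k\ge2$, put
\[
q=2^k,\qquad N=q^k,\qquad X_k=[q]^N,
\]
where we suppress the dependence of $q$ and $N$ on $k$. Let $X$ be the disjoint union of the cubes $X_k$. Let $H$ consist of the constants $\zero,\one$ and, for all $k\ge 2$ and $j\in[N]$, the indicator $f_{k,j}$ of $\{x\in X_k:x_j=1\}$. For $r\in\{1,2\}$, define
\[
D^r_{k,i}=\text{the uniform distribution on }\{x\in X_k:x_i\le r\},\qquad
\PP_r=\{D^r_{k,i}:k\ge2,\ i\in[N]\}.
\]
A single sample reveals $k$. Under $D=D^r_{k,i}$, the indicators from other cubes vanish, and
\begin{equation}\label{eq:dist}
d_D(f_{k,i},\zero)=1/r,\qquad d_D(f_{k,j},\zero)=1/q\le 1/4\quad\text{for }j\ne i.
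\end{equation}

\begin{theorem}\label{thm:one}
The class $(\PP_1,X,H)$ has uniformly bounded metric entropy and is properly PAC-learnable with
\[
n_{\mathrm{PAC}}(\eps,\delta)\le O\!\left(\frac{\log^2(1/\eps)+\log(1/\delta)}{\eps}\right),
\]
but it has no $(1/3,1/4)$-IDE on any number of samples.
\end{theorem}

When $r=1$, a learner never has to find the hidden coordinate, because the constant $\one$ is a perfect substitute for $f_{k,i}$. An IDE does find it, since $f_{k,i}$ is the only indicator far from $\zero$. But $t$ samples can distinguish only $O(q^t)$ candidates, and there are $q^k$.

\subsection{PAC Learning vs.\ Weak Density Estimation}\label{sec:wde}

A learner replaces each hypothesis by one of finitely many proxies, whose distances can be estimated empirically. Let $\Pi_H(n)\le2^n$ be the largest number of labelings that $H$ induces on $n$ points.

\begin{proposition}\label{prop:nec}
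A PAC-learnable class has a WDE. With $n=n_{\mathrm{PAC}}(\eps/3,\delta)$,
\[
n_{\mathrm{WDE}}(\eps,\delta)\le n+O\!\left(\frac{\log\Pi_H(n)+\log(1/\delta)}{\eps^2}\right).
\]
\end{proposition}

To refute the converse, we change $r$ from $1$ to $2$.

\begin{theorem}\label{thm:two}
The class $(\PP_2,X,H)$ has metric entropy $m(\eps)\le 3+2^{\log^2(1/\eps)}$ and a WDE with
\[
n_{\mathrm{WDE}}(0,\delta)\le\lceil\log(1/\delta)\rceil,
\]
but it has no $(1/16,1/16)$-learner, proper or improper, on any number of samples.
\end{theorem}

The estimator treats every coordinate that looks restricted as if it were, and any fixed coordinate is unlikely to be misjudged. The learner, however, can no longer fall back on a constant, since the labels of $f_{k,i}$ are now fair coins. They are written in one column of the sample matrix. With $k$ rows, the matrix has exactly as many columns as there are possible columns, so that column had a good chance of appearing anyway.

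\section{Detailed Proofs of Section~\ref{sec:ide}}\label{sec:pf-ide}

For sufficiency we follow \citet{hklm}, except that a greedy choice of candidates replaces their step of fitting a distribution to the estimates.

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Fix $D$ and the target $h$, and run the $(\eps/4,\delta/4)$-IDE on a sample $T$. With probability at least $1-\delta/2$, we have $h\in G_T$ and $\tilde d_T$ is $\eps/4$-accurate for $D$ on $G_T$. Assume both hold.

Start with $C=\emptyset$. While some $g\in G_T$ has $\tilde d_T(g,c)>\eps/2$ for all $c\in C$, add $g$ to $C$. The chosen hypotheses are more than $\eps/4$ apart in $d_D$, so no two lie within $\eps/8$ of the same member of a cover. Hence the process stops with $|C|\le m(\eps/8)$. At that point some $c\in C$ has $\tilde d_T(h,c)\le\eps/2$, and so $d_D(h,c)\le3\eps/4$. Apply Fact~\ref{fact:finite}(1) to $C$ on fresh samples, with failure probability $\delta/2$. (If $C$ stays empty or exceeds its size bound, the learner answers arbitrarily.)
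\end{proof}

Next we record the covers used in both examples. Define
\[
C_k(\eps)=\begin{cases}\{\zero,\one\}&\text{if }1/q\le\eps,\\ \{\zero,\one,f_{k,1},\dots,f_{k,N}\}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:cover}
The set $C_k(\eps)$ has size at most $2+2^{\log^2(1/\eps)}$ and is an $\eps$-cover under every $D^1_{k,i}$. Adding $f_{k,i}$ makes it an $\eps$-cover under $D^2_{k,i}$.
\end{lemma}

\begin{proof}
If $1/q>\eps$, then $k<\log(1/\eps)$ and $N=2^{k^2}<2^{\log^2(1/\eps)}$. Every omitted hypothesis other than $f_{k,i}$ is within $\eps$ of $\zero$, either by \eqref{eq:dist} or because it vanishes on $X_k$. When $r=1$, the hypothesis $f_{k,i}$ is at distance $0$ from $\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Learnability.} Lemma~\ref{lem:cover} bounds the metric entropy. The learner reads $k$ from its sample and applies Fact~\ref{fact:finite}(1) to $C_k(3\eps/4)$.

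\smallskip
\emph{No intermediate estimator.} Suppose there is a $(1/3,1/4)$-IDE on $t$ samples. Take $k=t+2$, and write $D_i=D^1_{k,i}$ and $f_i=f_{k,i}$. For $i\in[N]$, let
\[
E_i=\big\{T\in X_k^t:\ \zero,f_i\in G_T\text{ and $\tilde d_T$ is $1/3$-accurate for $D_i$ on $G_T$}\big\}.
\]
These events are disjoint. Indeed, if $T\in E_i\cap E_j$ with $i\ne j$, then by \eqref{eq:dist} the number $\tilde d_T(f_i,\zero)$ is within $1/3$ of both $d_{D_i}(f_i,\zero)=1$ and $d_{D_j}(f_i,\zero)\le1/4$, which is impossible.

They are also large. Under $D_i^t$, each of the three requirements in $E_i$ fails with probability at most $1/4$, so $D_i^t(E_i)\ge1/4$. Let $U$ be uniform on $X_k^t$. Since $D_i^t$ is $U$ conditioned on an event of probability $q^{-t}$, we get $U(E_i)\ge q^{-t}/4$. This gives the contradiction
\[
1\ \ge\ \sum_{i=1}^N U(E_i)\ \ge\ \frac{N}{4q^t}\ =\ \frac{q^2}{4}\ >\ 1.\qedhere
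\]
\end{proof}

\section{Detailed Proofs of Section~\ref{sec:wde}}\label{sec:pf-wde}

The proof of necessity in \citet{hklm} is already short, and we keep their argument. Its main idea, running the learner on every labeling of a sample, comes from \citet{hklm22}.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $A$ be an $(\eps/3,\delta)$-learner on $n$ samples, and draw $T\sim D^n$. Give each $g\in H$ the proxy $c(g)=A(T,g(T))$, using the same coins for all $g$. There are at most $\Pi_H(n)$ proxies. Let $\tilde d(g,g')$ be the empirical distance between $c(g)$ and $c(g')$ on a fresh sample. By Fact~\ref{fact:finite}(2), with probability greater than $1-\delta$ it is within $\eps/3$ of $d_D(c(g),c(g'))$ for all $g,g'$. The triangle inequality then makes $\tilde d$ $\eps$-accurate for $D$ on
\[
G=\{g\in H:d_D(g,c(g))\le\eps/3\}.
\]
Each fixed $h$ lies in $G$ with probability at least $1-\delta$ by the guarantee of $A$.
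\end{proof}

The last separation rests on the following observation.

\begin{lemma}[Overwriting a Letter]\label{lem:overwrite}
Let $\Sigma$ be an alphabet of size $N$, and fix $\sigma\in\Sigma$. Let $W$ be uniform in $\Sigma^N$, and obtain $W^\sigma$ by overwriting a uniformly random position of $W$ with $\sigma$. Then for every $E\subseteq\Sigma^N$,
\[
\Pr[W^\sigma\in E]\ \ge\ \Pr[W\in E]-1/e.
\]
\end{lemma}

\begin{proof}
If a word $w$ has $\sigma$ in some position, then $W^\sigma=w$ whenever we overwrite that position and $W$ matches $w$ elsewhere. Thus
\[
\Pr[W^\sigma=w]\ge\tfrac1N\cdot N^{-(N-1)}=\Pr[W=w].
\]
The words with no $\sigma$ have total probability $(1-1/N)^N\le1/e$ under $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The metric entropy bound follows from Lemma~\ref{lem:cover}.

\smallskip
\emph{A weak estimator with zero error.} Let $T$ consist of $n=\lceil\log(1/\delta)\rceil$ samples from $D=D^2_{k,i}$. The estimator reads $k$, forms the set
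\[
J=\{j\in[N]:x_j\le2\text{ for all }x\in T\},
\]
and outputs $\tilde d_T=d_{D'}$, where $D'$ is uniform on $\{x\in X_k:x_j\le2\text{ for all }j\in J\}$. We always have $i\in J$, so the coordinates outside $J\setminus\{i\}$ have the same joint law under $D$ and $D'$. On $X_k$, the members of
\[
G_{T,D}=H\setminus\{f_{k,j}:j\in J\setminus\{i\}\}
\]
depend only on those coordinates, so $\tilde d_T=d_D$ on $G_{T,D}$. A fixed $j\ne i$ lies in $J$ with probability $(2/q)^n\le2^{-n}\le\delta$, as required.

\smallskip
\emph{No learner.} Suppose $A$ is a $(1/16,1/16)$-learner on $t\ge1$ samples, and take $k=t+1$. Choose $i\in[N]$ uniformly, and let the rows of a $k\times N$ matrix $M$ be independent samples from $D^2_{k,i}$. Train $A$ on the first $t$ rows, labeled by $f_{k,i}$, and let it predict the label of the last row. By its guarantee, it errs with probability at most $1/16+1/16=1/8$.

Let $\sigma$ be column $i$ of $M$. It is uniform in $\{1,2\}^k$ and independent of $i$, and row $s$ has label $1$ exactly when $\sigma_s=1$. So, once the coins of $A$ are fixed, whether it errs is a function of the pair $(M,\sigma)$.

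Now read $M$ as a word whose letters are its columns. The word has length $N$, and its alphabet $\Sigma=[q]^k$ has size $q^k=N$. The columns other than $i$ are independent and uniform, so given $\sigma$, the matrix $M$ is distributed as $W^\sigma$ in Lemma~\ref{lem:overwrite}.

Replace $M$ by a uniform matrix $W$ independent of $\sigma$, still taking the labels from $\sigma$. The prediction then depends only on $W$, $\sigma_1,\dots,\sigma_t$, and the coins, all of which are independent of $\sigma_k$. It is therefore wrong with probability exactly $1/2$. Apply Lemma~\ref{lem:overwrite} for each value of $\sigma$ and of the coins, and average. In the original experiment, $A$ errs with probability at least $1/2-1/e>1/8$, a contradiction.
\end{proof}

\end{document}
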